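\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\hyp}[1]{\textsf{(#1)}}
\newenvironment{hypothesis}[1]
 {\begin{itemize}[leftmargin=3.2em]\item[\hyp{#1}]}{\end{itemize}}

\begin{document}

\title{Time series prediction via aggregation: a short proof of the oracle
bound with numerical cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
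\maketitle

\begin{abstract}
We consider the oracle inequality of Sanchez-Perez for the Markov chain Monte
Carlo approximation of the Gibbs predictor of a Causal Bernoulli Shift. We give
a short, self-contained proof which needs no truncation, no weak dependence
inequality, no Kullback--Leibler duality and no bound on the variance of the
Monte Carlo average. It yields a smaller constant under a weaker memory
condition, and the required number of simulations becomes the square root of the
original one. It also reveals that the original statement needs a correction
when the Lipschitz constant of the loss is large compared with the square root
of the sample size and, simultaneously, the error probability is exponentially
small. Our bound covers this regime too, and an example shows that the
correction cannot be avoided.
\end{abstract}

\section{Introduction}
Our aim is to give a simple account of how well a stationary time series can be
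forecast by exponentially weighted aggregation when the aggregate is computed by
simulation.

Given $T$ observations and a family of predictors, the Gibbs predictor averages
the family with weights that decrease exponentially in the empirical risk. Oracle
inequalities compare its risk with the smallest risk in the family. They are
usually derived by the PAC-Bayesian method (see \cite{Catoni} and the survey
\cite{Alquier}), which was brought to weakly dependent series in \cite{AW} and
\cite{ALW}. In practice the average is replaced by a mean over $n$ steps of a
Markov chain. The main result of Sanchez-Perez \cite[Theorem~4.1]{SP} asserts
that, for a Causal Bernoulli Shift (CBS), this Markov chain Monte Carlo (MCMC)
predictor has excess risk $O(\log^3T/T^{1/2})$ with probability $1-\varepsilon$
once $n$ exceeds an explicit number $M(T,\varepsilon)$.

The proof in \cite{SP}, the only one we know of, builds on \cite{AW}. The
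innovations are truncated, Rio's inequality for dependent sequences \cite{Rio} is
applied to the truncated process, and a separate lemma bounds the truncation
error. Two PAC-Bayesian inequalities, obtained by Kullback--Leibler duality, are
then intersected. A last union bound brings in the mean square error estimate of
{\L}atuszy\'nski and Niemiro \cite{LN} for the chain.

In the present proof we never compare the MCMC average with the integral that it
approximates. By convexity, the amount by which its risk exceeds a level $z$ is
at most the mean of the same quantity over the states visited. Hence only the
marginal laws of the chain matter, and the problem reduces to the risk of a
\emph{single} draw from the Gibbs measure. The exponential moment of that risk is
an explicit ratio of two integrals. We bound it by regarding the empirical risk
as a Lipschitz function of the independent innovations.

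These ingredients have precedents. Our concentration lemma is a variant of
McDiarmid's martingale argument \cite{McDiarmid}; versions for unbounded
variables are in \cite{Kontorovich}, \cite{DF} and \cite{MP}. Mao et al.\
\cite{Mao} also apply concentration directly to the innovations, for moving
averages of finite order with bounded or Gaussian noise and finitely many linear
predictors. Bounds for a single draw go back to \cite{BF} and \cite{Catoni}; see
also \cite{Rivasplata}, and \cite{Maurer} for the Gibbs measure. The Gibbs
measure built on the true risk is a tool of \cite{Catoni}. Guarantees are
transferred from the Gibbs measure to the marginal law of a sampler in \cite{RRT}
and \cite{MMP}. Bounding a quantile through the expected excess over a level is
the idea behind conditional value-at-risk \cite{RU}. Our contribution is the
combination, and in particular the treatment of the MCMC average. None of these
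results is needed in our proofs.

Section~\ref{sec:problem} sets out the model and the assumptions.
Section~\ref{sec:aggregation} deals with the exact Gibbs measure and
Section~\ref{sec:approximation} with its simulation; the main result is
Theorem~\ref{thm:main}. The example of Section~\ref{sec:example} explains why one
extreme regime has to be removed from the statement of \cite{SP}. We comment on
the results in Section~\ref{sec:discussion} and give all the proofs in
Section~\ref{sec:proofs}.

We keep the notation of \cite{SP}. The Euclidean norm is $\|\cdot\|$, the closed
ball of centre $\bm a$ and radius $\Delta$ is $B(\bm a,\Delta)$, and
$x_+=\max\{x,0\}$. For a measure $\nu$ we write $\nu[h]=\int h\,\rmd\nu$. As in
\cite{SP}, it is understood that the functions considered are measurable and that
the integral defining the Gibbs predictor exists.

\section{Problem statement and assumptions}\label{sec:problem}
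A stable autoregressive process is a linear function of its past innovations,
with geometrically decreasing coefficients. The CBS model allows nonlinear
functions and slower decay. Let $(\xi_t)_{t\in\Z}$ be independent copies of a
random variable $\xi$ with values in $\mathcal X'\subseteq\R^{r'}$, and let
$\mathcal X\subseteq\R^r$.

\begin{hypothesis}{M}
We have $X_t=H(\xi_t,\xi_{t-1},\ldots)$ for all $t\in\Z$, where
$H:(\mathcal X')^{\N}\to\mathcal X$ satisfies
\[
\|H(\bm u)-H(\bm v)\|\le\sum_{j\ge0}A_j\|u_j-v_j\|,\qquad
A_j\ge0,\qquad A_*=\sum_{j\ge0}A_j<\infty .
\]
\end{hypothesis}
\begin{hypothesis}{I}
The function $\phi(\zeta)=\EE[\rme^{\zeta\|\xi\|}]$ is finite at $\zeta=A_*$.
\end{hypothesis}
In \cite{SP} it is also required that $\tilde A_*=\sum_j jA_j$ be finite. We
shall not use this.

Let $\pi_0$ be the law of the stationary process $X$. The risk of a predictor
$f:\mathcal X^{\N^*}\to\R^r$ is its mean loss on an independent copy of $X$,
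\[
R(f)=\int\ell\bigl(f((y_{t-i})_{i\ge1}),y_t\bigr)\,\pi_0(\rmd\bm y).
\]
Inside such integrals we abbreviate $f((y_{t-i})_{i\ge1})$ to $f(\bm y)$.
\begin{hypothesis}{L}
The loss is $\ell(y,y')=g(y-y')$, where $g:\R^r\to\R_+$ is convex and
$K$-Lipschitz, and $g(0)=0$.
\end{hypothesis}
In particular $R$ is a convex function of $f$.

We observe $X_1,\ldots,X_T$ with $T\ge4$. The candidate predictors $f_\btheta$
are indexed by $\Theta_T\subseteq\R^{n_T}$, and $f_\btheta$ uses the last
$d(\btheta)\geq1$ values of the series. We write $R(\btheta)=R(f_\btheta)$ and
suppose that $d_T=\sup_{\btheta\in\Theta_T}d(\btheta)\le T/2$.
\begin{hypothesis}{P-1}
There are $b_j(\btheta)\ge0$ such that
$\|f_\btheta(\bm y)-f_\btheta(\bm y')\|\le
\sum_{j=1}^{d(\btheta)}b_j(\btheta)\|y_j-y'_j\|$ for all
$\bm y,\bm y'\in\mathcal X^{\N^*}$.
\end{hypothesis}
\begin{hypothesis}{P-2}
The number $L_T=\sup_{\btheta\in\Theta_T}\sum_jb_j(\btheta)$ satisfies
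$1+L_T\le\log T$.
\end{hypothesis}
Comparing $H$ with its value at a constant sequence shows that $X_t$ is
integrable. Thus every $R(\btheta)$ is finite.

\section{Prediction via aggregation}\label{sec:aggregation}
The weights depend on the sample through the empirical risk
\[
r_T(\btheta|X)=\frac1{T-d(\btheta)}\sum_{t=d(\btheta)+1}^T
\ell\bigl(f_\btheta((X_{t-i})_{i\ge1}),X_t\bigr),
\]
whose expectation is $R(\btheta)$ by stationarity.

\subsection{Gibbs predictor}
Let $\pi_T$ be a prior probability measure on $\Theta_T$. We denote by
$\pi_T\{h\}$ the probability measure with density $\rme^h/\pi_T[\rme^h]$ with
respect to $\pi_T$.

\begin{definition}[Gibbs predictor]
For a learning rate $\eta>0$, the Gibbs measure and the Gibbs predictor are
\[
\hat\rho=\pi_T\{-\eta r_T(\cdot|X)\},\qquad
\hat f_{\eta,T}(\bm y|X)=\int f_\btheta(\bm y)\,\hat\rho(\rmd\btheta).
\]
\end{definition}

\subsection{PAC-Bayesian inequality}
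The learning rate and the target rate of convergence are
\[
\eta_T=\frac{T^{1/2}}{4\log T},\qquad v_T=\frac{\log^3T}{T^{1/2}} .
\]
The last two assumptions on the predictors ensure that the prior gives enough
mass to nearly optimal parameters.
\begin{hypothesis}{P-3}
There is $\mathcal D<\infty$ such that
$\pi_0[\|f_{\btheta_1}-f_{\btheta_2}\|]\le
\mathcal Dd_T^{1/2}\|\btheta_1-\btheta_2\|$ for all
$\btheta_1,\btheta_2\in\Theta_T$.
\end{hypothesis}
\begin{hypothesis}{P-4}
There are $\btheta_T\in\Theta_T$ and constants $\mathcal C_1>0$,
$\mathcal C_2,\mathcal C_3\in(0,1]$, $\gamma\ge1$ such that
$n_T\le\log^\gamma T$, $R(\btheta_T)\le\inf_{\Theta_T}R+\mathcal C_1v_T$ and
\[
\pi_T[B(\btheta_T,\Delta)\cap\Theta_T]\ge\mathcal C_2\Delta^{n_T^{1/\gamma}}
\qquad\text{for }0\le\Delta\le\mathcal C_3/T .
\]
\end{hypothesis}

Our first result says that the risk of a draw from $\hat\rho$ has an exponential
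tail above the oracle level.

\begin{theorem}\label{thm:exact}
Let $T\ge4$, $d_T\le T/2$ and $\eta=\eta_T$. Suppose that Assumptions \hyp{M},
\hyp{I}, \hyp{L} and \hyp{P-1}--\hyp{P-4} hold. Put
\[
\mathcal R_T=\inf_{\Theta_T}R+\mathcal E_0v_T,\qquad
\tau_T=\max\left\{\frac{8\log T}{T^{1/2}},\frac{4K(1+L_T)}T\right\},
\]
where
\begin{equation}\label{eq:E0}
\mathcal E_0=\mathcal C_1+4-\frac{\log\mathcal C_2}{\log^22}
-\frac{2\log\mathcal C_3}{\log2}+\frac{K\mathcal D\mathcal C_3}{8\log^32}
+\frac{K^2\phi(A_*)}{2\log^22}.
\end{equation}
Then
\begin{equation}\label{eq:moment}
\EE\,\hat\rho\bigl[\rme^{(R-\mathcal R_T)/\tau_T}\bigr]\le1 .
\end{equation}
Consequently, for every $\varepsilon\in(0,1)$, with $\pi_0$-probability at least
$1-\varepsilon$,
\begin{equation}\label{eq:exact}
R\bigl(\hat f_{\eta_T,T}(\cdot|X)\bigr)\le\mathcal R_T+\tau_T\log(1/\varepsilon).
\end{equation}
\end{theorem}
The proof is in Section~\ref{sec:proof-exact}. It is \eqref{eq:moment}, rather
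than its consequence \eqref{eq:exact}, that we carry over to the simulated
predictor.

\section{Stochastic approximation}\label{sec:approximation}
\subsection{The sampling algorithm}
Given $X$, we run a Markov chain $(\btheta^{(i)})_{i\ge0}$ on $\Theta_T$ from a
fixed point $\btheta^{(0)}$, with a kernel $P_{\eta,T}$ that depends on the
sample. After $n\ge1$ steps we predict with
\[
\bar f_{\eta,T,n}(\cdot|X)=\frac1n\sum_{i=0}^{n-1}f_{\btheta^{(i)}} .
\]
Let $\nu_{\eta,T}$ be the joint law of $X$ and the chain.
\begin{hypothesis}{A}
There is $\beta_{\eta,T}:\mathcal X^{\Z}\to(0,1)$ such that, for every value of
$X$, every $\btheta\in\Theta_T$ and every $i\ge0$,
\[
\|P_{\eta,T}^i(\btheta,\cdot)-\hat\rho\|_{TV}\le2(1-\beta_{\eta,T}(X))^i .
\]
\end{hypothesis}
Here $\|\mu\|_{TV}=\sup_{|h|\le1}|\mu[h]|$. A Metropolis--Hastings chain has this
property when its proposal kernel is bounded below by $\beta_{\eta,T}(X)\hat\rho$
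(see \cite{MT} and \cite[Section~4.1]{SP}).

\subsection{Bounds for the computation}
The numerical cost is measured in \cite{SP} by
\begin{gather*}
A_{\eta,T}=3K\int\frac1{\beta_{\eta,T}(\bm x)}\int\sup_{\btheta\in\Theta_T}
\|f_\btheta(\bm y)-\hat f_{\eta,T}(\bm y|\bm x)\|\,
\pi_0(\rmd\bm y)\,\pi_0(\rmd\bm x),\\
M(T,\varepsilon)=\frac{A_{\eta_T,T}^2\,T}{\varepsilon^2\log^6T}.
\end{gather*}
The next proposition reduces the MCMC predictor to one exact draw. It does not
use the CBS structure.

\begin{proposition}\label{prop:mcmc}
Suppose that Assumptions \hyp{L} and \hyp{A} hold and that $R$ is finite on
$\Theta_T$. For all $z\in\R$ and $n\ge1$,
\[
\EE\bigl[\bigl(R(\bar f_{\eta,T,n}(\cdot|X))-z\bigr)_+\bigr]
\le\EE\,\hat\rho[(R-z)_+]+\frac{2A_{\eta,T}}{3n}.
\]
\end{proposition}

To compare with \cite{SP} we recall the constant used there, which is defined
when $0<\tilde A_*<\infty$:
\begin{multline}\label{eq:E}
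\mathcal E=\mathcal C_1+8+\frac2{\log2}-\frac{2\log\mathcal C_2}{\log^22}
-\frac{4\log\mathcal C_3}{\log2}+\frac{8K^2(A_*+\tilde A_*)^2}{\tilde A_*^2}\\
+\frac{K\mathcal D\mathcal C_3}{8\log^32}+\frac{4K\phi(A_*)}{\log2}
+\frac{2K^2\phi(A_*)}{\log^22}.
\end{multline}
Proposition~\ref{prop:mcmc}, the bound \eqref{eq:moment} and one application of
Markov's inequality give the main result.

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:exact}, suppose that Assumption \hyp{A} holds
for $\eta=\eta_T$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge1$, with $\nu_{\eta_T,T}$-probability at least
$1-\varepsilon$,
\begin{equation}\label{eq:main}
R\bigl(\bar f_{\eta_T,T,n}(\cdot|X)\bigr)\le\inf_{\Theta_T}R
+\mathcal E_0\frac{\log^3T}{T^{1/2}}
+\tau_T\Bigl(1+\log\frac1\varepsilon\Bigr)+\frac{2A_{\eta_T,T}}{3n\varepsilon}.
\end{equation}
\item Suppose that $n\ge M(T,\varepsilon)^{1/2}$, which is the case if
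$n\ge M(T,\varepsilon)$, and that
\begin{equation}\label{eq:range}
K(1+L_T)\le2T^{1/2}\log T\qquad\text{or}\qquad\varepsilon\ge\exp(-4T\log^2T).
\end{equation}
Then \eqref{eq:main} implies
\begin{equation}\label{eq:SP}
R\bigl(\bar f_{\eta_T,T,n}(\cdot|X)\bigr)\le\inf_{\Theta_T}R
+\Bigl(\mathcal E+\frac2{\log2}+2\Bigr)\frac{\log^3T}{T^{1/2}}
+\frac{8\log T}{T^{1/2}}\log\frac1\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:SP} is exactly the conclusion of \cite[Theorem~4.1]{SP}.
Likewise, under \eqref{eq:range}, the bound \eqref{eq:exact} implies that of
\cite[Theorem~3.1]{SP} for the exact predictor; see \eqref{eq:compare} below. By
\hyp{P-2}, the first alternative in \eqref{eq:range} holds as soon as
$T\ge K^2/4$, hence for all $T\ge4$ if $K\le4$. This includes the absolute and
quantile losses. Condition \eqref{eq:range} is absent from \cite{SP}, but we show
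next that \eqref{eq:SP} can fail without it.

\section{Application to exponential innovations}\label{sec:example}
Let $\xi$ be exponential with mean $1/2$ and let $X_t=\xi_{t-1}$. Then \hyp{M}
and \hyp{I} hold with $A_*=\tilde A_*=1$ and $\phi(A_*)=2$. Take
$\ell(y,y')=K|y-y'|$. For $m\ge1$ let $\Theta_T=\{0,2m\}$, with the uniform prior
and the constant predictors $f_\theta\equiv\theta$, $d(\theta)=1$. We have
$R(0)=K/2\le R(2m)$, so \hyp{P-1}--\hyp{P-4} hold with
\[
L_T=0,\qquad\theta_T=0,\qquad\mathcal C_2=1/2,\qquad
n_T=\gamma=\mathcal D=\mathcal C_1=\mathcal C_3=1 .
\]
In particular $\mathcal E$ does not depend on $m$. We simulate with the
independent Hastings sampler whose proposal is the prior. Its kernel is bounded
below by $\hat\rho/2$, so \hyp{A} holds with $\beta_{\eta,T}=1/2$, and
$M(T,\varepsilon)$ is finite.

\begin{proposition}\label{prop:example}
Fix $T\ge4$, $K>0$, $C\ge0$ and $0\le\tau<K/(2T)$. In the example above, let $m$
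be large enough and $\varepsilon=\rme^{-2mT}$. Then the inequality
\[
R(f)>\inf_{\Theta_T}R+C+\tau\log(1/\varepsilon)
\]
has probability greater than $\varepsilon$, both for
$f=\hat f_{\eta_T,T}(\cdot|X)$ and for $f=\bar f_{\eta_T,T,n}(\cdot|X)$ with any
sufficiently large $n$.
\end{proposition}

Thus Theorems 3.1 and 4.1 of \cite{SP} do not hold for all $\varepsilon$ when
$K>16T^{1/2}\log T$. In that case our coefficient $\tau_T=4K/T$ is optimal up to
a factor $8$. The discrepancy comes from \cite[Lemma~3]{SP}, which bounds an
exponential moment of the truncation error over a range of $\eta$ that does not
involve $K$. The lemma is adapted from \cite{AW}, where $K=1$. In our example
that moment is infinite once $\eta K\ge2(T-1)$.

\section{Discussion}\label{sec:discussion}
There are two kinds of dependence in the problem, that of the series and that of
the sampler, and neither calls for a deviation inequality for dependent
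variables. For the series, the total influence of one innovation on the sample is
at most $A_*$, however it is spread over time. This is why $\tilde A_*$
disappears. For the sampler, convexity leaves only the bias, of order $1/n$, in
place of a fluctuation of order $1/n^{1/2}$. This is why $M(T,\varepsilon)^{1/2}$
iterations are enough.

The argument is one-sided. Unlike \cite[Proposition~1]{SP}, it does not show that
the risks of the simulated and exact predictors are close, which the oracle
inequality does not require. It also leaves $A_{\eta_T,T}$ untouched. The bound
on $M(T,\varepsilon)$ given in \cite[Section~5]{SP} for Gaussian autoregressions
is exponential in $T$, and so is its square root.

\section{Technical proofs}\label{sec:proofs}
We drop the indices of $\hat f$, $\bar f$, $P$ and $\beta$, and often the
argument $X$.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-exact}
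We start with a concentration lemma for independent variables.

\begin{lemma}\label{lem:concentration}
Let $\bm U=(U_k)_{k\ge1}$ be independent copies of $\xi$ and let $\zeta\ge0$ be
such that $\phi(\zeta)<\infty$. Suppose that the real function $F$ satisfies
$|F(\bm u)-F(\bm v)|\le\zeta\sum_kw_k\|u_k-v_k\|$, where the $w_k\in[0,1]$ are
summable. Then
\[
\log\EE\bigl[\rme^{F(\bm U)-\EE F(\bm U)}\bigr]\le\phi(\zeta)\sum_kw_k^2 .
\]
\end{lemma}

\begin{proof}
Consider first a $\zeta w$-Lipschitz function $h$ of one variable, with $w\le1$.
There is a constant $c$ such that $|h(u)-c|\le\zeta w\|u\|$ for all $u$. Indeed,
since $h(u)-\zeta w\|u\|\le h(v)+\zeta w\|v\|$ for all $u,v$, we may take the
infimum of the right-hand side. Put $W=h(\xi)-c$. From $\log x\le x-1$ we get
\[
\log\EE\bigl[\rme^{h(\xi)-\EE h(\xi)}\bigr]\le\EE[\rme^W-1-W]
\le\sum_{p\ge2}\frac{w^p\,\EE[(\zeta\|\xi\|)^p]}{p!}\le w^2\phi(\zeta).
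\]
In general, $F(\bm U)$ is integrable, by comparison with the value of $F$ at a
constant sequence. Let $F_k=\EE[F(\bm U)|U_1,\ldots,U_k]$, obtained by
integrating out the other variables. As a function of $U_k$ it is
$\zeta w_k$-Lipschitz with mean $F_{k-1}$. Applying the one-variable bound to
$U_k,\ldots,U_1$ in turn gives
$\log\EE[\rme^{F_k-F_0}]\le\phi(\zeta)\sum_{j\le k}w_j^2$. The martingale $F_k$
converges almost surely to $F(\bm U)$, and Fatou's lemma ends the proof.
\end{proof}

The second lemma compares the risk of a draw from $\hat\rho$ with the
deterministic number $G=-\eta^{-1}\log\pi_T[\rme^{-\eta R}]$.

\begin{lemma}\label{lem:draw}
Suppose that \hyp{M}, \hyp{I}, \hyp{L} and \hyp{P-1} hold, with $L_T<\infty$ and
$d_T\le T/2$. Let $\eta>0$, $\kappa=2K(1+L_T)/T$, $\tau=2\max\{1/\eta,\kappa\}$
and $\phi=\phi(A_*)$. Then
\[
\EE\,\hat\rho\bigl[\rme^{(R-G)/\tau}\bigr]\le\exp(2\eta\kappa^2T\phi/\tau).
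\]
\end{lemma}

\begin{proof}
Let $Z=R-r_T(\cdot|X)$ and $\rho=\pi_T\{-\eta R\}$; the measure $\rho$ is not
random. By the definitions and the Cauchy--Schwarz inequality,
\[
\hat\rho\bigl[\rme^{\eta(R-G)}\bigr]
=\frac{\pi_T[\rme^{\eta Z}]\,\pi_T[\rme^{-\eta R}]}{\pi_T[\rme^{-\eta r_T}]}
=\frac{\pi_T[\rme^{\eta Z}]}{\rho[\rme^{\eta Z}]}
\le\pi_T[\rme^{\eta Z}]\,\rho[\rme^{-\eta Z}].
\]
As $\eta\tau\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:key}
\hat\rho\bigl[\rme^{(R-G)/\tau}\bigr]
\le\bigl(\pi_T[\rme^{\eta Z}]\,\rho[\rme^{-\eta Z}]\bigr)^{1/(\eta\tau)} .
\end{equation}
If $A_*=0$ then $X$ is constant, $Z=0$ and we are done. Otherwise, for $s\le T$
let $a_s=A_*^{-1}\sum_{t=\max\{1,s\}}^TA_{t-s}$, so that $0\le a_s\le1$ and
$\sum_sa_s=T$. Let $\bm x,\bm x'$ be the paths generated by two sequences of
innovations $\bm u,\bm u'$. Using \hyp{L}, \hyp{P-1} and $T-d(\btheta)\ge T/2$,
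and then \hyp{M}, we find for every $\btheta$
\begin{equation}\label{eq:lipschitz}
|r_T(\btheta|\bm x)-r_T(\btheta|\bm x')|\le\kappa\sum_{t=1}^T\|x_t-x'_t\|
\le\kappa A_*\sum_{s\le T}a_s\|u_s-u'_s\| .
\end{equation}

Suppose that $\eta\kappa\le1$, so that $\tau=2/\eta$.
Lemma~\ref{lem:concentration}, with $\zeta=A_*$ and weights $\eta\kappa a_s$,
gives $\EE[\rme^{\pm\eta Z(\btheta)}]\le\exp(\eta^2\kappa^2T\phi)$ for every
$\btheta$. The right-hand side of \eqref{eq:key} is a geometric mean, and so is
at most $(\pi_T[\rme^{\eta Z}]+\rho[\rme^{-\eta Z}])/2$. The claim follows from
Tonelli's theorem.

Suppose now that $\eta\kappa>1$, so that $\tau=2\kappa$. Here a crude bound is
enough. Integrating \eqref{eq:lipschitz} in $\bm u'$ gives $|Z|\le\kappa V$ on
$\Theta_T$, where $V=A_*\sum_sa_s(\|\xi_s\|+\EE\|\xi\|)$. Hence the right-hand
side of \eqref{eq:key} is at most $\rme^V$. By independence and Jensen's
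inequality,
$\EE[\rme^V]\le\prod_s\phi^{2a_s}=\phi^{2T}\le\rme^{T\phi}\le\rme^{\eta\kappa T\phi}$,
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We apply Lemma~\ref{lem:draw} with $\eta=\eta_T$, for which $\tau=\tau_T$. To
obtain \eqref{eq:moment} we must check that
$G+2\eta\kappa^2T\phi\le\mathcal R_T$. By \hyp{P-2},
$2\eta\kappa^2T\phi\le2K^2\phi\log T/T^{1/2}$. By \hyp{L} and \hyp{P-3}, we have
$R\le R(\btheta_T)+K\mathcal D\mathcal C_3/T^{1/2}$ on
$B(\btheta_T,\mathcal C_3/T)\cap\Theta_T$. Restricting the integral in $G$ to
this set and using \hyp{P-4}, we get
\[
G\le\inf_{\Theta_T}R+\mathcal C_1v_T+\frac{K\mathcal D\mathcal C_3}{T^{1/2}}
+\frac{4\log T}{T^{1/2}}
\Bigl(\log T\,\log\frac T{\mathcal C_3}-\log\mathcal C_2\Bigr).
\]
Therefore
\[
\frac{G+2\eta\kappa^2T\phi-\inf_{\Theta_T}R}{v_T}\le\mathcal C_1+4
-\frac{4\log\mathcal C_2}{\log^2T}-\frac{4\log\mathcal C_3}{\log T}
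+\frac{K\mathcal D\mathcal C_3}{\log^3T}+\frac{2K^2\phi}{\log^2T}.
\]
The right-hand side is non-increasing in $T$ and equals $\mathcal E_0$ at $T=4$.
This proves \eqref{eq:moment}. By convexity $R(\hat f)\le\hat\rho[R]$, so
Jensen's inequality gives $\EE[\rme^{(R(\hat f)-\mathcal R_T)/\tau_T}]\le1$, and
Markov's inequality gives \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mcmc}}
We may suppose that $A_{\eta,T}<\infty$. Put
\[
S=K\int\sup_{\btheta\in\Theta_T}\|f_\btheta(\bm y)-\hat f(\bm y|X)\|\,
\pi_0(\rmd\bm y),
\]
so that $A_{\eta,T}=3\,\EE[S/\beta]$. By \hyp{L}, $|R(\btheta)-R(\hat f)|\le S$
for every $\btheta$. Thus, given $X$, the function $h=(R-z)_+$ stays within $S$
of a constant on $\Theta_T$, and \hyp{A} yields
\[
\EE[h(\btheta^{(i)})|X]\le\hat\rho[h]+2S(1-\beta)^i .
\]
Since $f\mapsto(R(f)-z)_+$ is convex,
\[
\EE\bigl[(R(\bar f)-z)_+\big|X\bigr]
\le\frac1n\sum_{i=0}^{n-1}\EE[h(\btheta^{(i)})|X]
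\le\hat\rho[h]+\frac{2S}{n\beta}.
\]
It remains to take expectations.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
(i) Let $z=\mathcal R_T+\tau_T\log(1/\varepsilon)$. From
$x_+\le\tau_T\rme^{x/\tau_T}$ and \eqref{eq:moment} we get
$\EE\,\hat\rho[(R-z)_+]\le\tau_T\varepsilon$. By Proposition~\ref{prop:mcmc},
\[
\EE[(R(\bar f)-z)_+]\le\varepsilon D,\qquad\text{where}\quad
D=\tau_T+\frac{2A_{\eta_T,T}}{3n\varepsilon}.
\]
By Markov's inequality, $R(\bar f)\le z+D$ with probability at least
$1-\varepsilon$. This is \eqref{eq:main}.

(ii) Only constants have to be compared. Since $n^2\ge n$, the condition
$n\ge M(T,\varepsilon)$ implies $n\ge M(T,\varepsilon)^{1/2}$, and the latter
makes the last term of \eqref{eq:main} at most $2v_T/3$. So it suffices to show
that, under \eqref{eq:range},
\begin{equation}\label{eq:compare}
\mathcal E_0v_T+\tau_T\Bigl(1+\log\frac1\varepsilon\Bigr)
\le\mathcal Ev_T+\frac{8\log T}{T^{1/2}}\log\frac1\varepsilon .
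\end{equation}
Term by term, \eqref{eq:E0} and \eqref{eq:E} give
$\mathcal E-\mathcal E_0\ge6+4K+8K^2$. If the first alternative in
\eqref{eq:range} holds, then $\tau_T=8\log T/T^{1/2}\le6v_T$ and
\eqref{eq:compare} follows. If it does not, \hyp{P-2} gives $K>2T^{1/2}$ and
$\tau_T\le4K\log T/T\le4Kv_T$. The second alternative then gives
$\tau_T\log(1/\varepsilon)\le16K\log^3T\le8K^2v_T$, and \eqref{eq:compare}
follows again.\qed

\subsection{Proof of Proposition~\ref{prop:example}}
The event $\{X_t\ge m\text{ for }2\le t\le T\}$ has probability
$\rme^{-2m(T-1)}>\varepsilon$. On this event $r_T(2m|X)\le r_T(0|X)$, so
$\hat\rho$ gives mass at least $1/2$ to $2m$ and the constant $\hat f$ is at
least $m$. Hence, for $m$ large enough,
\[
R(\hat f)-R(0)\ge K(m-1)>C+2mT\tau=C+\tau\log(1/\varepsilon).
\]
By the ergodic theorem for a two-state chain, $R(\bar f)\to R(\hat f)$ almost
surely as $n\to\infty$. The inequalities above being strict, Fatou's lemma gives
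the assertion for $\bar f$.\qed

\end{document}
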